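# Dissecting Causal Mechanism Shifts at the Minimax Rate: Connectedness Sets the Price

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional law of a node given its parents changes, one wants to know whether the causal function changed or only the noise. Recent work gives a population criterion for this *dissection* problem in non-additive models and applies it after learning the mechanism. We determine how much data dissection needs, and whether the learning step can be avoided. The answer depends on the topology of the parents' support. For $d$ parents and $s$-Hölder mechanisms, $s\le1$, a shift can be detected at size $n^{-2s/(4s+d)}$. Over general supports, dissection is as hard as learning the mechanism, with rate $n^{-s/(2s+d)}$. Over connected supports, its rate is $\max\{n^{-2s/(4s+d)},n^{-s/(s+d)}\}$, attained by a new test. Measuring the two parts of a simultaneous function and noise shift is as hard as learning, even on connected supports. All upper and lower bounds match up to logarithmic factors.

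## 1. Introduction

A causal mechanism shift is a change, between environments, in the conditional law of a node given its parents. Consider a plant whose yield depends on temperature and on the unobserved quality of its raw material. A worn reactor changes the function, while a new supplier changes the noise. The two call for different repairs.

Seo et al. (2026) showed how to distinguish these cases without assuming additive noise. Their method, FANS, learns the base mechanism, uses it to compute residuals in the new environment, and tests whether the residuals are independent of the parents. It is consistent when the learned mechanism is consistent.

This leaves the statistical question open. A shift can be *detected* with far less data than it takes to learn a mechanism. Is the same true of dissection? Table 1 gives our answer.

*Table 1.* The smallest shift resolvable from $n$ observations, up to logarithmic factors. Each entry is a worst case over regular parent laws (Assumption 2.2).

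| Task | Any support | Connected support |
|---|---|---|
| Detect a shift | $n^{-2s/(4s+d)}$ | $n^{-2s/(4s+d)}$ |
| Decide whether the function changed | $n^{-s/(2s+d)}$ | $n^{-2s/(4s+d)}+n^{-s/(s+d)}$ |
| Measure the parts of a simultaneous shift | $n^{-s/(2s+d)}$ | $n^{-s/(2s+d)}$ |

The first row is classical. We make three contributions.

First, we construct a test that dissects shifts polynomially smaller than the error of any estimate of the mechanism. It needs a connected support, but no smoothness of the noise densities. Its rate has an elbow at $d=2s$, and we prove a matching lower bound.

Second, we show that connectedness cannot be dropped. With one Lipschitz parent, the rate is $n^{-2/5}$ on an interval and about $n^{-1/3}$ when gaps are allowed. With $N$ categorical parent values, detection needs a sample of order $\sqrt N/\rho^2$ to resolve small shifts of size $\rho$, and dissection needs order $N/(\rho^2\log N)$.

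Third, we show that simultaneous shifts remain as hard as learning after their non-identifiability has been removed.

### 1.1. Related Work

**Dissecting Causal Mechanism Shifts.** Chen et al. (2023) identify function shifts under additive noise. Seo et al. (2026) treat invertible mechanisms, and Jalaldoust et al. (2025) use a related invariance for causal discovery. The pure noise shift hypothesis also underlies the changes-in-changes model (Athey & Imbens, 2006). Equivalently, it says that a covariate-specific ROC curve (Janes & Pepe, 2009) does not depend on the covariate. To our knowledge, no minimax rate was known for testing it.

**Detecting Causal Mechanism Shifts.** With unrestricted parent laws and no smoothness, detection is impossible (Shah & Peters, 2020; Lee et al., 2024). Canonne et al. (2018) and Neykov et al. (2021) give optimal rates for discrete and smooth conditional independence testing. Our detection baseline is the rate of Ingster (1987).

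**Statistical Tools.** Our test combines linearization and a quadratic U-statistic (Robins et al., 2008) with a taut string (Davies & Kovac, 2001). The exponent $s/(s+d)$ is familiar from boundary estimation (Mammen & Tsybakov, 1995). Our lower bounds adapt moment matching (Lepski et al., 1999), and the logarithmic gain for categorical parents parallels Vinayak et al. (2019). The main new ingredients are the use of connectedness in Lemma B.2 and the constructions in Appendix B.3.

## 2. Preliminaries

Fix a node $Y\in[0,1]$ with known parents $X\in[0,1]^d$. In environment $e\in\{1,2\}$,
$$Y:=f_e(X,\varepsilon_e),\qquad \varepsilon_e\perp X,$$
where $f_e(x,\cdot)$ is increasing and invertible. Let $F_e(x,\cdot)$ be the conditional distribution function and $Q_e(x,\cdot)$ its inverse.

We observe $n$ independent triples $(E,X,Y)$. The environment $E$ is a fair coin, and $X$ is independent of $E$ with known law $\mu$ and support $S$. Remark 3.6 allows the parent law to shift. Distances and balls $\mathbb B(x,r)$ use the maximum norm. Fix $s\in(0,1]$ and a constant $\kappa$ that is sufficiently large in terms of $d$.

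**Assumption 2.1** (Mechanisms). Each $F_e(x,\cdot)$ has a density with values in $[1/\kappa,\kappa]$, and $|F_e(x,y)-F_e(x',y)|\le\kappa\|x-x'\|^s$ for $x,x'\in S$. We write $\mathcal P$ for the class of such pairs $F=(F_1,F_2)$.

**Assumption 2.2** (Regular Parent Law). For $x\in S$ and $0<r\le1$, we have $r^d/\kappa\le\mu(\mathbb B(x,r))\le\kappa r^d$.

The residual $F_1(X,Y)$ is uniform in environment 1. In environment 2, given $X=x$, its distribution function is the *residual curve*
$$R_x(t):=F_2(x,Q_1(x,t)).$$

**Definition 2.3** (Shift Sizes). Let $\bar R=\int R_x\,d\mu(x)$. With norms in $L^2(\mu\otimes dt)$, set
$$\Delta_{\rm tot}=\|R-\mathrm{id}\|,\qquad \Delta_{\rm fun}=\|R-\bar R\|,\qquad \Delta_{\rm noise}=\|\bar R-\mathrm{id}\|.$$
By orthogonality,
$$\Delta_{\rm tot}^2=\Delta_{\rm fun}^2+\Delta_{\rm noise}^2.\tag{1}$$

A *pure noise shift* is a model with $\Delta_{\rm fun}=0$. This is the independence criterion of Seo et al. (2026).

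To interpret $\Delta_{\rm fun}$, normalize $\varepsilon_1$ to be uniform, so that $f_1(x,t)=Q_2(x,R_x(t))$. If $\varepsilon_2$ has distribution function $G$, then $f_2(x,t)=Q_2(x,G(t))$. Hence, within a factor $\kappa$, $\Delta_{\rm fun}$ is the least change $\|f_2-f_1\|$ that explains the data when the noise may change freely.

**Definition 2.4** (Critical Radius). The radius $\rho^*_{\rm fun}(\mu)$ is the infimum of those $\rho$ for which some test of $\Delta_{\rm fun}=0$ against $\Delta_{\rm fun}\ge\rho$ has both error probabilities at most $0.1$ over $\mathcal P$. The radii $\rho^*_{\rm tot}$ and $\rho^*_{\rm noise}$ are defined likewise.

## 3. Method

Assumptions 2.1 and 2.2 are in force and $n$ is large. Constants $c,C>0$ depend only on the fixed smoothness and boundedness parameters and on $d$. Put
$$\rho_{\rm test}=n^{-2s/(4s+d)},\qquad \rho_{\rm track}=n^{-s/(s+d)},\qquad \rho_{\rm learn}=n^{-s/(2s+d)}.$$
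The last is the usual minimax rate for estimating the mechanism, and it is polynomially larger than the other two. All proofs are in Appendix B.

### 3.1. Detection of Shift

**Theorem 3.1** (Baseline). *For every $\mu$, we have $c\rho_{\rm test}\le\rho^*_{\rm tot}(\mu)\le C\rho_{\rm test}$ and $\rho^*_{\rm fun}(\mu)\ge c\rho_{\rm test}$.*

### 3.2. Dissection of Shift

**Theorem 3.2** (Dissection Dichotomy).

*(a) Over all regular parent laws,*
$$c\,\frac{\rho_{\rm learn}}{\log n}\le\sup_\mu\rho^*_{\rm fun}(\mu)\le C\rho_{\rm learn}\sqrt{\log n}.$$

*(b) Over those with connected support,*
$$c\Big(\rho_{\rm test}+\frac{\rho_{\rm track}}{\log^4n}\Big)\le\sup_\mu\rho^*_{\rm fun}(\mu)\le C\big(\rho_{\rm test}+\rho_{\rm track}\log^Cn\big).$$

*The lower bound in (b) holds for every $\mu$ if $d\le2s$, and for the uniform law if $d=1$.*

In the remaining cases the least favorable supports depend on $n$.

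The idea is as follows. Fine oscillations of the noise density act as landmarks, which appear in the data at each parent value. Under a pure noise shift, each landmark sits at the same quantile level for all $x$. But neighboring landmarks can look alike. Across a gap in the support one can miscount them by one, and a function shift can hide in that error. On a connected support the landmarks can be followed from one parent value to the next, until they become too small to contain an observation. This happens at scale $\rho_{\rm track}$.

The test does this tracking implicitly. Put
$$\gamma=\max(d/s,\,5/4),\qquad \tau_0=(\log n/n)^{1/(1+\gamma)},\qquad \tau=\tau_0\log n,\qquad \sigma=\tau\log^{C_2}n.$$
For a dyadic cube $B$, let $|B|$ be its volume, $r_B=(\text{side of }B)^s$, and $\lambda_B=\tau_0(r_B/\tau_0)^{5/4}$. A model $F'$ *fits* an empirical measure $\mathbb P_n$ if
$$\big|(\mathbb P_n-\mathbb P_{F'})(E=e,\ X\in B,\ Y\in I)\big|\le C_0\tau_0|B|\tag{2}$$
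for both $e$, all $B$ with $r_B\ge\tau_0$, and all intervals with $|I|\le\lambda_B$. Here $C_0$ and $C_2$ are large constants. We extend all distribution functions and residual curves by the identity outside $[0,1]$.

> **Algorithm 1** Dissection by Tracking
>
> **Input:** the sample, split into two halves.
>
> **Phase 1: Fitting.** Find a pure noise shift $\hat F\in\mathcal P$ that fits the first half. If there is none, return *function shift*. Otherwise let $\hat R$ be its residual curve.
>
> **Phase 2: Smoothing.** Let $g$ minimize $\int_{-2}^3(g')^2$ subject to $|g-\hat R|\le2\sigma$.
>
> **Phase 3: Testing.** For each observation in the second half and $t\in[0,1]$, form
> $$V(t)=\begin{cases}2\big(\mathbf 1\{\hat F_1(X,Y)\le t\}-\hat R(t)\big),&E=2,\\ -2g'(t)\big(\mathbf 1\{\hat F_1(X,Y)\le t\}-t\big),&E=1.\end{cases}$$
> Estimate the norm of $L(x,t)=\mathbb E[V(t)\mid X=x]$ by Lemma A.1. Return *function shift* if the estimate exceeds $5\sigma+C\rho_{\rm test}$, and *no function shift* otherwise.

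### 3.3. Function-Only and Simultaneous Shifts

Without a convention, a function-only shift cannot be told apart from a simultaneous one. Seo et al. (2026) resolve this with an affine restriction on the mechanism. Identity (1) resolves it differently, by attributing as little as possible to the function. The resulting parts are identifiable, but they are expensive to measure.

**Theorem 3.3** (Simultaneous Shifts). *For every $\mu$, including the uniform law on the cube,*
$$c\,\rho_{\rm learn}/\log n\le\rho^*_{\rm noise}(\mu)\le C\rho_{\rm learn}\sqrt{\log n}.$$
*The same bounds hold for the least error with which $\Delta_{\rm fun}$ or $\Delta_{\rm noise}$ can be estimated with probability $0.9$ over $\mathcal P$.*

### 3.4. Smooth Noise and Categorical Parents

Smoothness of the noise shift can substitute for connectedness.

**Proposition 3.4** (Smooth Noise). *Let $\alpha\in(0,1]$. Restrict the null hypothesis to pure noise shifts whose density ratio $R'$ is $\alpha$-Hölder with constant $\kappa$. Up to logarithmic factors, $\sup_\mu\rho^*_{\rm fun}(\mu)$ then has order $\rho_{\rm test}+\rho_{\rm learn}^{1+\alpha}$.*

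Thus, over general supports, dissection has the exponent of detection exactly when $\alpha\ge d/(4s+d)$.

For categorical parents we also obtain the exact logarithm.

**Theorem 3.5** (Categorical Parents). *Let $\mu$ be uniform on $N$ values, and impose only the density bounds of Assumption 2.1. For large $N$ and $\rho\le c/\log^2N$, the sample size needed to resolve shifts of size $\rho$ is $\Theta(\sqrt N/\rho^2)$ for detection and $\Theta\big(N/(\rho^2\log N)\big)$ for dissection.*

**Remark 3.6** (Upstream Shifts). Suppose the parents have unknown laws $\mu_e\ge\mu/\kappa$ on $S$ in the two environments. The upper bounds of Theorems 3.2 and 3.3 still hold. So does that of Theorem 3.1 if $d<4s$.

## 4. Conclusion

Dissection is a different statistical problem from detection. Learning the mechanism is a rate-optimal strategy, up to logarithms, for fragmented supports and for simultaneous shifts. On a connected support, one can certify that the function changed long before one can estimate it, or say by how much it changed.

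**Limitations and future work.** We assume $s\le1$, bounded densities and a known support. Phase 1 is an exhaustive search, and we do not claim an efficient implementation. Theorem 3.2(b) is sharp over connected supports as a class. For the uniform law on the cube with $d\ge2$ and $d>2s$, we prove the upper bound but only the lower bound $c\rho_{\rm test}$.

## A. Notation and Preliminaries

We write $a\asymp b$ for $cb\le a\le Cb$, and "w.h.p." for probability tending to one uniformly. Fitted models are chosen from fixed countable dense subsets, which keeps them measurable. For each lower bound it suffices to give priors on the null and the alternative whose data distributions are within total variation $1/2$.

**Lemma A.1** (Quadratic Statistic). *Let $(X_i,V_i)$ be i.i.d., with $X_i\sim\mu$ and $\|V_i\|_{L^2[0,1]}\le C$. Let $v=\mathbb E[V\mid X]$, and let $\bar v$ be its average over the cells of a partition into $N$ sets. With probability $0.99$, $\|\bar v\|$ can be estimated within $CN^{1/4}n^{-1/2}$. If $v$ is $s$-Hölder with constant $C$, then $\|v\|$ can be estimated within $C\rho_{\rm test}$.*

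*Proof.* Let $\hat T$ be the U-statistic whose kernel is $\langle V,V'\rangle/\mu(\text{cell})$ when $X$ and $X'$ share a cell, and zero otherwise. Its mean is $\|\bar v\|^2$. The kernel has second moment at most $CN$, and its conditional mean given $(X,V)$ is $\langle V,\bar v(X)\rangle$. Therefore
$$\operatorname{Var}\hat T\le C\big(\|\bar v\|^2/n+N/n^2\big).$$
Chebyshev's inequality gives the first claim for $\max(\hat T,0)^{1/2}$. Cubes of side $h\asymp n^{-2/(4s+d)}$ give the second, because $\|v-\bar v\|\le Ch^s$. ∎

**Lemma A.2** (Plug-In). *Let $\eta=(\log n/n)^{s/(2s+d)}$. There is an estimator $\hat F\in\mathcal P$ with $\|\hat F-F\|_\infty\le C\eta$ w.h.p. On that event its three shift sizes are within $C\eta$ of the true ones.*

*Proof.* Take a maximal $h$-separated subset of $S$, with $h^s=\eta$. W.h.p. the ball of radius $h$ around each of its points holds at least $cnh^d$ observations from each environment. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and a union bound, each ball's empirical distribution functions are within $C\eta$ of $F_e$ at its center. Choose any model with this property. The Hölder condition extends the bound to $S$, and the density bounds transfer it to $Q_1$ and $R_x$. ∎

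**Bumps.** For small $h$, Assumption 2.2 provides an even number $N\asymp h^{-d}$ of disjoint balls $\mathbb B(x_j,2h)$ with $x_j\in S$. We fix $C/h$-Lipschitz functions with values in $[0,1]$ as follows.

- The functions $\chi_j$ are supported in $\mathbb B(x_j,h)$ and have a common $\mu$-integral of order $h^d$.
- The functions $\chi_j^+$ equal one on $\mathbb B(x_j,h)$ and are supported in $\mathbb B(x_j,2h)$.

We also fix a smooth $b:[0,1]\to[0,1]$ that equals one on $[1/4,3/4]$ and vanishes near the endpoints.

## B. Proofs

### B.1. Proof of Theorem 3.1

We have $\|F_2-F_1\|\asymp\Delta_{\rm tot}$. The upper bound is therefore Lemma A.1 with $V(y)=2(-1)^E\mathbf 1\{Y\le y\}$.

For the lower bounds, compare $F_1=F_2=y$ with
$$F_1=y,\qquad F_2=y+a\,b(y)\sum_{j\le N/2}\omega_j(\chi_{2j-1}-\chi_{2j})(x),$$
where the $\omega_j$ are independent random signs, $h=n^{-2/(4s+d)}$ and $a=ch^s$. These models lie in $\mathcal P$ and have $\Delta_{\rm tot}=\Delta_{\rm fun}\asymp a$. For an independent copy $\omega'$ and some $0\le c_j\le Ch^d$, the mixture likelihood ratio has second moment
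$$\mathbb E\Big(1+a^2\sum_jc_j\omega_j\omega_j'\Big)^n\le\exp(Cn^2a^4h^d).$$
This is close to one for small $c$. ∎

### B.2. Proof of Theorem 3.2: Upper Bounds

Part (a) follows from Lemma A.2. For part (b) we analyze Algorithm 1.

The true model fits w.h.p. Indeed, the event in (2) has probability at most $C|B|\lambda_B$. Since $|B|=r_B^{d/s}$ and $\log n/n=\tau_0^{1+\gamma}$,
$$|B|\lambda_B\frac{\log n}{n}\le(\tau_0|B|)^2,\qquad \frac{\log n}{n}\le\tau_0|B|.$$
Bernstein's inequality and a union bound handle the polynomially many pairs $(B,I)$ with endpoints in $\tau_0\mathbb Z$ and $|I|\le3\lambda_B$. Sandwiching any other admissible interval between two of these costs $C\tau_0|B|$.

From now on, assume that both $F$ and the pure noise shift $\hat F$ fit. Write $\hat Q=\hat Q_1$ and $H=F-\hat F$, and define
$$Z(x,t)=(Z_1,Z_2)(x,t):=H(x,\hat Q(x,t)).$$
The function $Z$ is $s$-Hölder in $x$ with constant $C$, vanishes for $t\notin(0,1)$, and satisfies
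$$R_x(t+Z_1)=\hat R(t)+Z_2,\qquad L=Z_2-g'(t)Z_1.\tag{3}$$
Let $\langle\cdot\rangle_U$ denote the $\mu$-average over $x\in U$, and put $r(\ell)=\tau(\ell/\tau)^{4/5}$.

**Lemma B.1** (Alignment). *There is a constant $C_1$ with the following properties.*

*(i) For all $t$, $|\int Z(x,t)\,d\mu|\le C_1\tau$.*

*(ii) For each $\ell\in[\tau,1]$, $S$ is covered by finitely many closed subsets, called $\ell$-patches. On each patch $U$, every $Z(\cdot,t)$ oscillates by at most $C_1r(\ell)$, and*
$$|\langle Z(\cdot,u)-Z(\cdot,t)\rangle_U|\le C_1\tau\qquad\text{whenever }|u-t|\le4\ell.$$

*Proof.* Splitting an interval into pieces of length at most $\lambda_B$ and applying (2) to both models gives
$$\Big|\int_B[H(x,y')-H(x,y)]\,d\mu\Big|\le C\tau_0|B|\big(1+|y'-y|/\lambda_B\big).\tag{4}$$

Choose a point $x_{B'}\in S$ in each dyadic cube $B'$ that meets $S$. Fix $t$, and let $q_j$ equal $\hat Q(x_{B'},t)$ on each cube $B'$ of generation $j$. On a cube $B'$ of generation $j+1$, both $q_j$ and $q_{j+1}$ are constant, and they differ by at most $Cr_{B'}\le C\lambda_{B'}$.

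Summing (4) over $B'\subset B$ shows that replacing $q_j$ by $q_{j+1}$ changes $\int_BH(x,q_j(x))\,d\mu$ by at most $C\tau_0|B|$. After $O(\log n)$ steps we reach the last generation with $r_{B'}\ge\tau_0$. There $|q_j-\hat Q(\cdot,t)|\le C\tau_0$, and $H$ is Lipschitz in $y$. Doing the same for $u$ and using (4) once more on $B$, we obtain
$$\Big|\int_B[Z(x,u)-Z(x,t)]\,d\mu\Big|\le C|B|\big(\tau+|u-t|(\tau_0/r_B)^{5/4}\big).\tag{5}$$

Taking $B=[0,1]^d$ and $u=0$ proves (i).

For (ii), choose a generation with $r(\ell)\le r_B\le2r(\ell)$. For each of its cubes that meets $S$, let $U$ be the part of $S$ in that closed cube and its neighbors. Then $\mu(U)\ge|B|/\kappa$. The oscillation bound is the Hölder property. The other bound follows from (5), because $\ell(\tau_0/r(\ell))^{5/4}\le\tau$. ∎

Fix a constant $K$ so large that
$$3C_1r(\ell)\le\min\{\ell/4,\ \tau(\ell/\tau)^{0.9}\}\qquad\text{for }\ell\ge K\tau.$$
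Let $A(t)=\max_{x\in S}|Z_1(x,t)|\le1$ be the largest error of the fitted residual at level $t$. It may be far larger than $\sigma$. The next lemma shows that, under the null, this can happen only where the residual curve is nearly straight. It is the only step that uses connectedness.

**Lemma B.2** (Straightness). *Let $S$ be connected and let $F$ be a pure noise shift with curve $R$. For every $t$, some affine function is within $\sigma$ of both $R$ and $\hat R$ on $[t-A(t),t+A(t)]$.*

*Proof.* Let $W(\ell)$ be the supremum, over all $t$ and all $\ell'\le\min(\ell,A(t))$, of the uniform distance from $R$ to the affine functions on $[t-\ell',t+\ell']$. Then $W$ is nondecreasing and $W(\ell)\le\kappa^2\ell$.

Take $t$ and $\ell$ with $K\tau\le\ell\le A(t)$, and put $r'=3C_1r(\ell)$. Suppose that $Z_1(x_0,t)\ge\ell$ for some $x_0$; the negative case is symmetric.

*Step 1: straightness at the smaller scale.* For $|v-t|\le4\ell$, Lemma B.1(ii) gives $Z_1(x_0,v)\ge\ell-r'\ge r'$. Hence $R$ is within $W(r')$ of an affine function on $[v-r',v+r']$.

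*Step 2: every intermediate error occurs.* The average of $Z_1(\cdot,t)$ over an $\ell$-patch containing $x_0$ is at least $3\ell/4$. By Lemma B.1(i), some point has $Z_1(x,t)\le C_1\tau$, and the average over a patch containing it is at most $\ell/4$. Since $S$ is connected, a chain of intersecting patches joins these two.

So for each $z\in[\ell/4,3\ell/4]$ there is a mixture $\nu$ of the normalized restrictions of $\mu$ to two intersecting patches with $\int Z_1(x,t)\,d\nu=z$. Put $\beta(z)=\int Z_2(x,t)\,d\nu$.

Let $|u-t|\le3\ell$. By Lemma B.1(ii), the $\nu$-mean of $Z(\cdot,u)$ is within $C_1\tau$ of $(z,\beta(z))$, and $|Z_1(\cdot,u)-z|\le r'$ on both patches. Integrate the first identity in (3), at level $u$, against $\nu$. Step 1 with $v=u+z$ gives
$$R(u+z)=\hat R(u)+\beta(z)+O\big(\tau+W(r')\big).\tag{6}$$

*Step 3: straightness at the larger scale.* Let $[v,v+2\zeta]\subset[t-\ell,t+\ell]$ with $\zeta\le\ell/2$. Take the alternating sum of (6) over the four choices
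$$u\in\{v-\ell/4,\ v-\ell/4+\zeta\},\qquad z\in\{\ell/4,\ \ell/4+\zeta\}.$$
The terms in $\hat R$ and $\beta$ cancel, leaving
$$|R(v)-2R(v+\zeta)+R(v+2\zeta)|\le C\big(\tau+W(r')\big).$$
A second difference with step $2\zeta$ is a sum of four with step $\zeta$. The bound therefore extends to all second differences inside $[t-\ell,t+\ell]$.

Subtract from $R$ its chord over this interval, and let $M$ be the maximum modulus of the remainder. The second difference centered at a maximizer and reaching the nearer endpoint has modulus at least $M$. Thus $M\le C(\tau+W(r'))$.

*Step 4: iteration.* We have shown that
$$W(\ell)\le C\tau+C\,W\big(\tau(\ell/\tau)^{0.9}\big)\qquad\text{for }K\tau\le\ell\le1.$$
Starting from $\ell=1$, the argument falls below $K\tau$ after $O(\log\log n)$ iterations. Hence $W(1)\le\tau\log^Cn$.

Finally, integrate the first identity in (3) against $\mu$. Lemma B.1(i) gives $|R(t)-\hat R(t)|\le2W(1)+C\tau$ for all $t$. The lemma follows for large $C_2$. ∎

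**Lemma B.3** (Slope of the Taut String). *Let $t\in[0,1]$ be a point where $g'$ exists, and let $0<\ell\le1$. If $\hat R$ is within $\sigma$ of an affine function $\phi$ on $[t-\ell,t+\ell]$, then $|g'(t)-\phi'|\le3\sigma/\ell$. In particular, $|g'(t)|\le3\kappa^2$.*

*Proof.* On this interval $\psi=g-\phi$ satisfies $|\psi|\le3\sigma$. Where $\psi>-\sigma$, the lower constraint on $g$ is slack, so minimality makes $\psi$ locally convex. Likewise, $\psi$ is locally concave where $\psi<\sigma$.

Suppose $\psi(t)\ge0$, and move from $t$ in the direction in which its tangent rises. By convexity, $\psi$ stays above that tangent and never reaches $-\sigma$. Hence $|\psi'(t)|\ell\le3\sigma$. The case $\psi(t)\le0$ is symmetric.

For the last claim, take $\phi\equiv\hat R(t)$ and $\ell=\sigma/\kappa^2$. ∎

**Type I error.** Under the null, a fitting $\hat F$ exists w.h.p. Let $\phi$ be the affine function that Lemma B.2 provides at $t$. By (3), $|Z_2-\phi'Z_1|\le2\sigma$. Lemma B.3 gives $|g'(t)-\phi'|\,|Z_1|\le3\sigma$. Therefore $|L|\le5\sigma$ almost everywhere.

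The variables $V$ are bounded and $L$ is $s$-Hölder in $x$. So Lemma A.1, applied conditionally on the first half, bounds the type I error.

**Type II error.** Now let $F$ be any model that fits. Define the linearization error
$$\mathcal E(x,t)=g(t+Z_1)-g(t)-g'(t)Z_1.$$
Fix $(x,t)$ with $t\in[0,1]$, and put $\ell=|Z_1(x,t)|$. If $\ell<K\tau$, then $|\mathcal E|\le C\tau$.

Otherwise take an $\ell$-patch $U\ni x$, so that $|\langle Z_1(\cdot,t)\rangle_U|\ge\ell/2$. For almost every $u$ between $t$ and $t+Z_1(x,t)$, Lemma B.1(ii) and (3) give
$$\langle L(\cdot,u)-L(\cdot,t)\rangle_U=-\big(g'(u)-g'(t)\big)\langle Z_1(\cdot,t)\rangle_U+O(\tau).$$
Consequently,
$$\ell\,|g'(u)-g'(t)|\le C\tau+2\langle|L(\cdot,u)|\rangle_U+2\langle|L(\cdot,t)|\rangle_U.$$

Let $M_1$ be the Hardy–Littlewood maximal operator in $x$ for $\mu$, and $M_2$ the one in $t$. By Assumption 2.2, averages over patches containing $x$ are bounded by a constant times $M_1$. Averaging the last display over $u$ yields
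$$|\mathcal E|\le C(\tau+M_1L+M_2M_1L).$$
Both operators are bounded on $L^2$, so $\|\mathcal E\|\le C(\tau+\|L\|)$.

By (3),
$$(R_x-g)(t+Z_1)=(\hat R-g)(t)+L-\mathcal E.$$
The map $t\mapsto t+Z_1(x,t)$ is an increasing $\kappa^2$-Lipschitz bijection of $[0,1]$. Also, $\bar R$ is the best approximation to $R$ by a function of $t$ alone. Therefore
$$\Delta_{\rm fun}\le\|R-g\|\le C(\sigma+\|L\|).$$

By Lemma A.1, the test has the required power once $\Delta_{\rm fun}\ge C(\sigma+\rho_{\rm test})$. If $d/s\ge5/4$, then $\sigma\le\rho_{\rm track}\log^Cn$. Otherwise $\sigma\le n^{-4/9}\log^Cn=o(\rho_{\rm test})$. ∎

### B.3. Proof of Theorem 3.2: Lower Bounds

**An oscillating family.** Fix a nonzero smooth bump $w$ supported in $[3/8,5/8]$ that satisfies the Gevrey bounds $|w^{(i)}|\le C^{i+1}(i!)^2$. Let $c_0$ be a small constant. For $0\le\theta\le c_0$, $0<\delta\le c_0$, $|a|\le c_0\delta$ and $\varphi\in\mathbb R$, define
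$$G_1(y)=y+\theta b(y),\qquad G_2(y)=G_1(y)+a\,w(y+\theta)\sin\frac{\pi(y+\varphi)}{\delta}.\tag{7}$$
These are distribution functions on $[0,1]$. Their densities $p_e(y;\theta,\varphi,a)$ satisfy
$$\tfrac12\le p_e\le\tfrac32,\qquad |\partial_\theta^ip_e|\le C^{i+1}(i!)^2,\qquad p_e(y;\theta,\varphi+\delta,a)=p_e(y;\theta,\varphi,-a).\tag{8}$$
Wherever $w(y+\theta)$ or $w(G_1(y))$ is nonzero, we have $G_1(y)=y+\theta$. The residual curve is therefore
$$t+a\,w(t)\sin\frac{\pi(t+\varphi-\theta)}{\delta},\tag{9}$$
whose distance from the identity has order $|a|$.

**Lemma B.4** (Hidden Parity). *Let $P_\theta$ be a product of at most $m$ densities $p_{e_i}(y_i;u_i\theta,0,a_i)$, with $u_i\in[0,1]$. Suppose $m\ge k^3$ and $k\delta\le c_0$. Let $J\sim\mathrm{Binomial}(k,1/2)$. The mixtures of $P_{J\delta}$ given that $J$ is even, and given that $J$ is odd, are within total variation $(C\delta\sqrt{km})^k$.*

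*Proof.* The two mixtures differ by $2^{1-k}\sum_j(-1)^j\binom kjP_{j\delta}$. This finite difference has $L^1$ norm at most $\delta^k\sup_\theta\|\partial_\theta^kP_\theta\|_1$.

Let $\xi_{i,l}$ be the $l$-th derivative in $\theta$ of the $i$-th factor, divided by that factor. For $l\ge1$ it is centered under $P_\theta$ and bounded by $C^l(l!)^2$. Leibniz's rule gives
$$\frac{\partial_\theta^kP_\theta}{P_\theta}=k!\sum_{l_1+l_2+\dots=k}\ \prod_i\frac{\xi_{i,l_i}}{l_i!}.$$

Group the summands by the set $\{i:l_i>0\}$. Different groups are orthogonal in $L^2(P_\theta)$. A set of size $j$ has at most $2^k$ summands, each bounded by $C^k\prod_il_i!\le C^kk^{k-j}$. Hence
$$\|\partial_\theta^kP_\theta\|_1^2\le C^k(k!)^2\sum_{j=1}^k\frac{m^j}{j!}k^{2(k-j)}\le C^kk!\sum_{j=1}^km^jk^{3(k-j)}\le(Ckm)^k.\qquad∎$$

**Two supports.** Tile $[0,1]^d$ by cubes of side $h$, where $1/h$ is an odd integer, and index them from 1 in each coordinate. Call a tile a *bead* if all its indices are odd. There are $N\asymp h^{-d}$ beads.

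Order the beads along a Hamiltonian path of their grid. The *necklace* consists of the beads and the $N-1$ tiles that link consecutive beads. It is connected, and for $d=1$ it is $[0,1]$.

The uniform laws on the beads and on the necklace satisfy Assumption 2.2. Indeed, their densities lie in $[1,2^d]$ on their supports, and each support fills a fixed fraction of every ball of radius at most one centered in it.

Below, $k=\lceil3\log n\rceil$.

**Part (a).** Let $\mu$ be uniform on the beads, with $h\asymp(k/n)^{1/(2s+d)}$ and $\delta=ch^s/k$. On bead $j$, use (7) with $\varphi=0$, $a=c_0\delta$ and $\theta=J_j\delta$, where the $J_j$ are independent binomial variables conditioned on their parities. Distinct beads are at distance at least $h$, and $\theta\le ch^s$. So these models lie in $\mathcal P$.

If all parities are even, (9) shows that the model is a pure noise shift. If $\lfloor N/2\rfloor$ of them are odd, then $\Delta_{\rm fun}\asymp\delta\ge c\rho_{\rm learn}/\log n$.

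Condition on all $(E_i,X_i)$. W.h.p. every bead holds at most $m=Cnh^d$ observations. For small $c$, Lemma B.4 then bounds the total variation between the two mixtures by $N2^{-k}\to0$. This proves (a).

**Part (b).** By Theorem 3.1, only the term $\rho_{\rm track}/\log^4n$ remains, and only when $d>2s$. Let $\mu$ be uniform on the necklace.

Let $\varsigma(x)$ equal $j$ on bead $j$ and be linear across each link. Two points at distance less than $h$ lie in one bead together with its links. It follows that $|\varsigma(x)-\varsigma(x')|\le2\|x-x'\|/h$ for such points. Call $\{j\le\varsigma<j+1\}$ *cell* $j$; its mass is at most $2/N$.

Cut the range of $Y$ into $T=\lceil Ch^{-s}\rceil$ equal *strips*, with $C$ large. Choose $h\asymp n^{-1/(s+d)}$ small enough that $NT\ge20n$. Put $\delta=c/k^3$ and $a_0=c_0\delta/k$.

*The priors.* In each strip, independently, draw i.i.d. $\vartheta_1,\dots,\vartheta_N$ from a fixed density $\psi$ that is supported in $[0,c_0]$ and satisfies the Gevrey bounds on $\mathbb R$. Let $\vartheta(x)$ be their linear interpolation at $\varsigma(x)$. In strip $i\in\{0,\dots,T-1\}$, set
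$$F_e\big(x,(i+y)/T\big)=\big(i+G_e(y)\big)/T,\qquad y\in[0,1],$$
with $\theta=\varphi=\vartheta(x)$ and amplitude $a(x)$ as follows.

- Under the null, $a(x)=a_0$.
- Under the alternative, each strip independently draws a *wall* $J$, uniform on the integers in $[N/3,2N/3]$. Then $a(x)=a_0$ for $\varsigma\le J$ and $a(x)=-a_0$ for $\varsigma\ge J+1$, with linear interpolation between.

As a function of $\varsigma$, $G_e(y)$ is bounded and $C$-Lipschitz. The choice of $T$ therefore puts these models in $\mathcal P$.

By (9), the null models are pure noise shifts. Under the alternative, the oscillation has opposite signs on the two outer thirds of the necklace. Hence
$$\Delta_{\rm fun}\ge ca_0/T\ge c\rho_{\rm track}/\log^4n.$$

*Runs are short.* Condition on the environment, parents and strip of every observation. Their law is the same under all these models. A *run* is a maximal sequence of consecutive cells occupied within one strip. Different runs involve disjoint sets of the $\vartheta_j$. Given the walls, their responses are therefore independent.

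If a run holds more than $k$ observations, then some $k$ consecutive cells hold at least $k$ observations in one strip. This has probability at most
$$NT\binom nk\Big(\frac{2k}{NT}\Big)^k\le NTe^{-k}\to0.$$
We may thus assume that every run holds at most $k$ observations.

*A run cannot see its own sign.* Fix a run, and let $\vartheta$ be the vector of its at most $k+1$ parameters. With the responses rescaled to $[0,1]$, define
$$\Phi(\vartheta,\varphi)=\prod_j\psi(\vartheta_j)\prod_ip_{e_i}\big(y_i;\vartheta(x_i),\varphi(x_i),a_0\big),$$
$$\Psi(\vartheta,\varphi)=\Phi(\vartheta,\varphi)-\Phi(\vartheta,\varphi+\delta\mathbf 1),$$
where the vector $\varphi$ is interpolated like $\vartheta$. By (8), the densities of the run under amplitudes $a_0$ and $-a_0$ differ by $\int\Psi(\vartheta,\vartheta)\,d\vartheta$.

Adding $\delta\mathbf 1$ to $\varphi$ changes the sign of $\Psi$. Translate the integration variable by $j\delta\mathbf 1$ and average over $j$ with binomial weights:
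$$\int\Psi(\vartheta,\vartheta)\,d\vartheta=2^{-k}\int\sum_{j=0}^k(-1)^j\binom kj\Psi(\vartheta+j\delta\mathbf 1,\vartheta)\,d\vartheta.$$

The function $\Phi$ has at most $2k+1$ factors. By Leibniz's rule, its $k$-th derivative along $\mathbf 1$ in the first argument is at most $C^k(2k+1)^k(k!)^2\le(Ck^3)^k$. The integrand is supported in a set of volume at most one. So, for small $c$, the two densities differ by at most $2^{-k}$.

Under the alternative, every run that does not contain its strip's wall has constant amplitude $\pm a_0$. Give each such run its null law. There are at most $n$ runs, so this costs at most $n2^{-k}\to0$ in total variation.

*The walls cannot be found.* After this replacement, the likelihood ratio of a strip is the average over $J$ of $\Lambda_J$. Here $\Lambda_J$ is the likelihood ratio of the run containing cell $J$ when the wall is at $J$, and $\Lambda_J=1$ if that cell is empty.

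Changing the amplitude multiplies each density by at most $1+Ca_0/\delta\le1+C/k$. Hence $\Lambda_J\le C$. Under the null, each $\Lambda_J$ has mean one and is independent of all but at most $k$ of the others. Their average therefore has variance at most $Ck/N$.

The strips are independent, so the full likelihood ratio has second moment at most
$$(1+Ck/N)^T\le\exp(Ckh^{d-s})\to1.$$
The total variation tends to zero, which proves (b). ∎

### B.4. Proof of Theorem 3.3

The upper bounds are Lemma A.2. For the lower bounds, take $k,h,\delta$ and the $J_j$ as in part (a) above, with the bumps of Appendix A in place of the beads. Use (7) with
$$\varphi=0,\qquad \theta(x)=\sum_jJ_j\delta\,\chi_j^+(x),\qquad a(x)=c_0\delta\sum_j\chi_j(x).$$
These models lie in $\mathcal P$, and by (9),
$$R_x(t)-t=c_0\delta\,w(t)\sin(\pi t/\delta)\sum_j(-1)^{J_j}\chi_j(x).$$

If exactly half the parities are odd, then $\Delta_{\rm noise}=0$. If all are even, then $\Delta_{\rm noise}\asymp\delta$. The two cases have the same $\Delta_{\rm tot}\asymp\delta$. By (1), their values of $\Delta_{\rm fun}$ also differ by order $\delta$.

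Lemma B.4, applied to each ball $\mathbb B(x_j,2h)$, shows that the total variation between the two mixtures tends to zero. ∎

### B.5. Proof of Proposition 3.4

For the lower bound, use the beads with $a=c\delta^{1+\alpha}$. Then (9) satisfies the smoothness restriction, and the alternative has $\Delta_{\rm fun}\asymp\delta^{1+\alpha}$. The null model in Appendix B.1 also satisfies the restriction.

For the upper bound, split the sample into three parts. Obtain $\hat F$ from the first by Lemma A.2. Then $Z_1=F_1(x,\hat Q_1(x,t))-t$ is bounded by $C\eta$. Put $\sigma'=\eta^{1+\alpha}+n^{-1/2}$.

Let $\Gamma_e(t)=\int F_e(x,\hat Q_1(x,t))\,d\mu$ be the distribution function of $\hat F_1(X,Y)$ in environment $e$. Let $\hat\Gamma_e$ be its empirical version on the second part. Choose $g$ such that $0\le g'\le\kappa^2$, $g'$ is $\alpha$-Hölder with constant $\kappa$, and
$$\|\hat\Gamma_2-g\circ\hat\Gamma_1\|_\infty\le C\sigma'.$$
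Reject if there is no such $g$.

Under the null, expanding $R$ around $\Gamma_1(t)$ gives $|\Gamma_2-R\circ\Gamma_1|\le C\eta^{1+\alpha}$. By DKW, with probability $0.99$ such a $g$ exists. Since $\Gamma_1$ maps onto $[0,1]$, it then satisfies $\|g-R\|_\infty\le C\sigma'$.

For every model, Taylor's formula gives
$$L:=F_2(x,\hat Q_1(x,t))-g(t)-g'(t)Z_1=(R_x-g)(t+Z_1)+O(\eta^{1+\alpha}).$$
Thus $\|L\|\le C\sigma'$ under the null, and $\Delta_{\rm fun}\le C(\|L\|+\sigma')$ in general. Estimate $\|L\|$ on the third part as in Phase 3, with $g$ in place of $\hat R$. This resolves shifts of size $C(\sigma'+\rho_{\rm test})$. ∎

### B.6. Proof of Theorem 3.5

**Detection.** Lemma A.1 with singleton cells gives the upper bound. The calculation in Appendix B.1, with indicators as bumps, gives second moment at most $\exp(Cn^2\rho^4/N)$ and hence the lower bound.

**Dissection, lower bound.** Treat each parent value as a bead, with $\delta=C\rho$ and $k=\lceil3\log N\rceil$. W.h.p. all counts are at most $m=\max(k^3,Cn/N)$. If $\rho\le c/\log^2N$ and $n\le cN/(\rho^2\log N)$, Lemma B.4 bounds the total variation by $N2^{-k}+o(1)\to0$.

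**Dissection, upper bound.** Let $n\ge CN/(\rho^2\log N)$ and $m=\lfloor n/(8N)\rfloor$. W.h.p. each parent value has two batches of $m$ observations from each environment.

In one batch at $x$, let $Y_{(j)}$ be the order statistics from environment 1, and let $\hat F_2$ be the empirical distribution function from environment 2. Put
$$b_j(t)=\binom{m-1}{j-1}t^{j-1}(1-t)^{m-j},\qquad \tilde R_x=\sum_{j=1}^m\hat F_2(Y_{(j)})\,b_j.$$
The variable $F_1(x,Y_{(j)})$ has density $mb_j$ and variance at most $1/m$. Hence
$$\mathbb E\tilde R_x=m\sum_j\langle b_j,R_x\rangle b_j,\qquad \mathbb E\|\tilde R_x-\mathbb E\tilde R_x\|^2\le C/m.$$

The map $R_x\mapsto\mathbb E\tilde R_x$ is the Bernstein–Durrmeyer operator. It is self-adjoint, and for $i<m$ the Legendre polynomial of degree $i$ is an eigenfunction with eigenvalue $\prod_{l=1}^i\frac{m-l}{m+l}$ (Derriennic, 1981). For $i\le m/2$, this is at least $e^{-3i^2/m}$.

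Let $q=\lfloor\sqrt{m\log N}/6\rfloor$, and let $\Pi$ project onto polynomials of degree at most $q$. The corresponding eigenvalues are at least $N^{-1/12}$. Dividing the Legendre coefficients of $\Pi\tilde R_x$ by them gives an unbiased estimator of $\Pi R_x$ with variance at most $v=CN^{1/6}/m$.

For each batch, center these estimators across $x$. Let $\hat T$ be the average over $x$ of the inner products between the two batches. Independence gives
$$\mathbb E\hat T=\Delta_q^2:=\|\Pi(R-\bar R)\|^2,\qquad \operatorname{Var}\hat T\le C(v\Delta_q^2+v^2)/N.$$
So $\max(\hat T,0)^{1/2}$ estimates $\Delta_q$ within $C\sqrt v\,N^{-1/4}\le C/q$ with probability $0.99$. Each $R_x$ is Lipschitz, so Jackson's theorem gives $|\Delta_q-\Delta_{\rm fun}|\le C/q$. The total error is below $\rho/3$ when the constant in $n$ is large. ∎

### B.7. Proof of Remark 3.6

Partition $S$ into the Voronoi cells of a maximal $h_0$-separated set, with $h_0=(\log^2n/n)^{1/d}$. Draw $\lfloor n/(4\kappa)\rfloor$ artificial pairs $(E,X)$ with $X\sim\mu$. Give each the response of an unused observation from the same environment and cell. Every cell has mass at least $c\log^2n/n$, so by Chernoff's inequality enough observations exist w.h.p.

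Up to this vanishing failure probability, we obtain an i.i.d. sample with parent law $\mu$. Its conditional densities obey the same bounds, and its conditional distribution functions are uniformly within $Ch_0^s$ of $F_e$.

Since $h_0^s=o(\tau_0)$, the true model still satisfies (2). The errors in Lemmas A.1 and A.2 grow by at most $Ch_0^s$. This is negligible compared with $\sigma$ and $\eta$, and also compared with $\rho_{\rm test}$ when $d<4s$. ∎
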